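# Large Inertia Makes Persistent Switching Rare in Opinion Dynamics with Heterogeneous Action Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of agents who hold private opinions with inertia and observe only their neighbors' quantized actions. Actions can switch forever, however large the inertia. We ask how likely this is when the initial opinions are independent and uniform. For every fixed directed network and fixed action rules, we show that the probability is $O(1-\min_i\alpha_i)$, where $\alpha_i$ is the inertia of agent $i$. Two agents attain this order. On reversible networks with $N$ agents and $L$ actions, the probability is at most $N(L-1)(1-\prod_i\alpha_i)$, whatever the weights and thresholds. On directed networks, a factor exponential in $N$ cannot be avoided: we construct rings with inertia exponentially close to one on which, with high probability, every agent switches forever. Finally, on a fixed network with two actions, the probability of consensus tends to one with the inertia if and only if there are no disjoint robust action clusters for the two actions.

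## I. Introduction

A person who revises an opinion slowly can still change a public position often. An opinion near the boundary between two choices needs only a small push to cross it, and each crossing pushes the neighbors in turn. Continuous-opinion discrete-action models describe this feedback [3], [4]. Munif, Couthures, Varma, Lasaulce, and Morărescu [1] study a version with inertia and agent-dependent action thresholds. They show that two agents can exchange actions forever, for any inertia. They therefore characterize the groups that retain an action without requiring the network to settle.

Their example leaves two things undecided. How much of the state space leads to persistent switching? How much inertia makes it unlikely? The answers also determine what the robust action clusters of [1] explain. Opposing clusters can prevent consensus, but a network without them may still avoid consensus by switching.

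*Related work.* For these dynamics, [2, Prop. 5] shows that opinions converge exactly when the social inputs are eventually constant. It also proves convergence when the first update moves all opinions in the same direction. Closely related maps model gene regulation, and Coutinho et al. [5] analyze the permanent oscillations of their two-node circuits. A continuous-time counterpart is studied in [6]. Without inertia, symmetric threshold dynamics have period at most two [7]. We know of no earlier bound on the probability of persistent switching on a general network.

The closest general principle is Hirsch's theory of almost-everywhere convergence for smooth irreducible cooperative flows [8]. Hess and Poláčik [9] obtain related results for smooth strongly monotone maps. These results do not apply here. Our map is discontinuous and not strongly monotone, and persistent switching can have positive probability. We borrow from this theory the idea of measuring an exceptional set along ordered lines [8], [10]. We also use Hopfield's quadratic energy [11], but on an auxiliary sequence lying between two trajectories. Our lower bound is motivated by the long transient oscillations of neural rings [12], [13].

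We prove three main results, for independent uniform initial opinions. First, on reversible networks, the probability of persistent switching is at most $N(L-1)(1-\prod_i\alpha_i)$. Second, the same bound holds on every directed network, up to an explicit factor that depends on the weights and action rules but not on the inertia. No connectivity or genericity is assumed, and agents may evolve on arbitrarily different time scales. Third, this factor must grow at least exponentially with $N$ on a family of directed rings with two fixed action rules.

Sections II and III present the model and a comparison of trajectories at different times. Sections IV and V treat reversible and directed networks. Section VI gives the lower bounds.

*Notation.* Vectors and matrices are bold, and vectors are compared entry by entry. The all-ones vector is $\mathbf 1$. Time intervals contain only integers.

## II. Model

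We use the model of [1]. There are $N\ge2$ agents, and $W_{ij}$ is the influence weight of agent $j$ on agent $i$. The set of links is $\mathcal E=\{(j,i):W_{ij}>0\}$.

**Standing Assumption 1.** The fixed matrix $\mathbf W$ has nonnegative entries, unit row sums, and zero diagonal.

### A. Actions and Opinion Dynamics

The action set is $\mathcal A=\{a_1<\dots<a_L\}\subset[-1,1]$, with $L\ge2$. Agent $i$ has thresholds $\theta_{i,\ell}\in(-1,1)$ satisfying $a_\ell<\theta_{i,\ell}\le a_{\ell+1}$ for $1\le\ell<L$. Set $\theta_{i,0}=-\infty$ and $\theta_{i,L}=+\infty$. The action rule $q_i$ equals $a_\ell$ on the action interval $\mathcal I_i(a_\ell)=[\theta_{i,\ell-1},\theta_{i,\ell})$.

Agent $i$ has inertia $\alpha_i\in(0,1)$, and we write $\eta_i=1-\alpha_i$. Opinions evolve in $\mathcal X=[-1,1]^N$ by
$$
x_i(t+1)=\alpha_ix_i(t)+\eta_iu_i(t),\qquad u_i(t)=\sum_jW_{ij}\,q_j(x_j(t)).\tag{1}
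$$
The update is monotone, so ordered initial states give ordered trajectories. Moreover, $|x_i(t+1)-x_i(t)|\le2\eta_i$.

### B. Persistent Switching

A *level* is a pair $v=(i,\ell)$ with $1\le\ell<L$. There are $M=N(L-1)$ levels. We write $i(v)=i$, $\theta_v=\theta_{i,\ell}$, and $\Delta_v=a_{\ell+1}-a_\ell$. Let $b_v(t)=1$ if $x_{i(v)}(t)\ge\theta_v$, and $b_v(t)=0$ otherwise. Then
$$
u_i(t)=a_1+\sum_wA_{iw}b_w(t),\qquad A_{iw}:=W_{i,i(w)}\Delta_w.\tag{2}
$$
Agent $i$ *observes* level $w$ if $A_{iw}>0$. Level $v$ *rises* at time $s$ if $b_v(s-1)=0$ and $b_v(s)=1$, and it *falls* in the reverse case.

**Definition 1 (Switching set).** Let $\mathcal S_v$ be the set of initial states from which $b_v$ changes infinitely often. The *switching set* is $\mathcal S=\bigcup_v\mathcal S_v$.

These sets are Borel. From outside $\mathcal S$, the action profile eventually equals some $\mathbf p\in\mathcal A^N$, and $\mathbf x(t)\to\mathbf W\mathbf p$. We bound $\mu(\mathcal S)$, where $\mu$ is the uniform probability measure on $\mathcal X$.

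**Definition 2 (Resolution).** The *resolution* $\gamma$ is the smallest nonzero number among $1$, the entries $A_{iw}$, and the distances $|(\mathbf W\mathbf p)_{i(v)}-\theta_v|$ over all levels $v$ and all $\mathbf p\in\mathcal A^N$.

The resolution is positive and independent of the inertia. Inputs that equal a threshold are allowed.

## III. General Properties of Switching Trajectories

We begin by showing that a trajectory which never settles cannot pause for long.

**Lemma 1 (Switching times).**

(i) If $v$ rises at time $s$, then $u_{i(v)}(s-1)\ge\theta_v+\gamma$. If it falls, then $u_{i(v)}(s-1)\le\theta_v-\gamma$.

(ii) There is an integer $T$ such that, along every trajectory from $\mathcal S$, the action profile is nonconstant on every interval $[t,t+T]$.

*Proof.* (i) Let $i=i(v)$. At a rise, $x_i(s-1)<\theta_v\le x_i(s)$. Since $\alpha_i>0$, (1) forces $u_i(s-1)>\theta_v$, and Definition 2 gives the margin. At a fall, the same reasoning gives $u_i(s-1)<\theta_v$.

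(ii) Choose $T$ with $2\alpha_i^T<\gamma$ for all $i$. Suppose the profile is constant on $[t,t+T]$ and next changes at time $s$, at agent $i$. The inputs are constant on $[t,s-1]$, so $|x_i(s-1)-u_i(s-1)|\le2\alpha_i^T<\gamma$. By (i), this distance is at least $\gamma$, a contradiction. ∎

Next, we compare two trajectories $\mathbf x$ and $\mathbf y$ at different times. Superscripts identify the trajectory.

**Definition 3 (Separation and inversion).** The pair $(\mathbf x,\mathbf y)$ is *$k$-separated*, for an integer $k\ge1$, if $\mathbf y(0)\ge\mathbf x(0)+2k\boldsymbol\eta$. An *inversion* at level $v$ is a pair of times $(t,s)$ with $b^y_v(t)=0$ and $b^x_v(s)=1$. Its *width* is $|s-t|$.

**Lemma 2 (Time margin).** Every inversion of a $k$-separated pair has width greater than $k$.

*Proof.* For $0\le m\le k$, the bound on one step gives $\mathbf y(0)\ge\mathbf x(m)$ and $\mathbf y(m)\ge\mathbf x(0)$. By monotonicity, $\mathbf y(t)\ge\mathbf x(s)$ whenever $|s-t|\le k$. ∎

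A *progression* is a set $\{\boldsymbol\xi+2j\boldsymbol\eta:j\in\mathbb Z\}$. Counting points on progressions bounds the measure of a set.

**Lemma 3 (Counting).** If a Borel set $\mathcal B\subseteq\mathcal X$ meets every progression in at most $m$ points, then $\mu(\mathcal B)\le m(1-\prod_i\alpha_i)$.

*Proof.* The set $\mathcal D=\mathcal X\setminus(\mathcal X+2\boldsymbol\eta)$ has measure $1-\prod_i\alpha_i$. Its translates $\mathcal D+2j\boldsymbol\eta$, $j\ge0$, cover $\mathcal X$. Hence
$$
\mu(\mathcal B)\le\int_{\mathcal D}\bigl|\{j\ge0:\boldsymbol\xi+2j\boldsymbol\eta\in\mathcal B\}\bigr|\,d\mu(\boldsymbol\xi)\le m\,\mu(\mathcal D).\qquad∎
$$

## IV. Reversible Networks

A network is *reversible* if $\pi_iW_{ij}=\pi_jW_{ji}$ for some positive numbers $\pi_i$. This covers every undirected graph with normalized symmetric weights, including the networks simulated in [1].

A single trajectory may be periodic, so no energy can decrease at each of its switches. We instead follow two trajectories and record a switch only after both have made it.

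**Theorem 1 (Reversible networks).** Let the network be reversible, with arbitrary action rules and inertia.

(i) No set $\mathcal S_v$ contains two states with $\boldsymbol\xi'\ge\boldsymbol\xi+2\boldsymbol\eta$.

(ii) The switching set satisfies
$$
\mu(\mathcal S)\le N(L-1)\Bigl(1-\prod_i\alpha_i\Bigr).
$$

*Proof.* (i) Let $(\mathbf x,\mathbf y)$ be $1$-separated. Put $\mathbf z(0)=\mathbf b^x(0)$ and, for $t\ge1$,
$$
z_v(t)=\begin{cases}1,&b^x_v(t)=1,\\0,&b^y_v(t)=0,\\z_v(t-1),&\text{otherwise.}\end{cases}
$$
By Lemma 2, the first two cases are exclusive, and $\mathbf b^x(t)\le\mathbf z(t)\le\mathbf b^y(t)$.

If $b^x_v(t-1)=1$, then $z_v(t-1)=1$, and $b^y_v(t)=1$ by Lemma 2. Hence $z_v(t)=1$. Likewise, $b^y_v(t-1)=0$ implies $z_v(t)=0$. The midpoint $\bar{\mathbf z}=(\mathbf z(t-1)+\mathbf z(t))/2$ thus lies between $\mathbf b^x(t-1)$ and $\mathbf b^y(t-1)$. By (2),
$$
u^x_i(t-1)\le\bar u_i\le u^y_i(t-1),\qquad\bar u_i:=a_1+\sum_wA_{iw}\bar z_w.\tag{3}
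$$

Define
$$
E(\mathbf z)=\sum_v\pi_{i(v)}\Delta_vz_v\Bigl(\theta_v-a_1-\frac12\sum_wA_{i(v)w}z_w\Bigr).
$$
By reversibility, $\pi_{i(v)}\Delta_vA_{i(v)w}$ is symmetric in $v$ and $w$. Therefore
$$
E(\mathbf z(t))-E(\mathbf z(t-1))=\sum_v\pi_{i(v)}\Delta_v\bigl(z_v(t)-z_v(t-1)\bigr)\bigl(\theta_v-\bar u_{i(v)}\bigr).
$$
If $z_v$ rises at time $t$, then so does $b^x_v$. Lemma 1(i) and (3) give $\bar u_{i(v)}\ge\theta_v+\gamma$. If $z_v$ falls, then so does $b^y_v$, and $\bar u_{i(v)}\le\theta_v-\gamma$. Thus $E$ strictly decreases whenever $\mathbf z$ changes. Since $\mathbf z$ takes finitely many values, it is eventually constant.

If $z_v$ is eventually $0$, then so is $b^x_v$. If it is eventually $1$, then so is $b^y_v$. Hence $\mathbf x(0)$ and $\mathbf y(0)$ are not both in $\mathcal S_v$.

(ii) By (i), each of the $M$ sets $\mathcal S_v$ meets a progression at most once. Apply Lemma 3. ∎

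**Remark 1 (A common shift).** Part (i) also gives a bound independent of $N$. Start from $\boldsymbol\xi+\sigma\mathbf 1$, where $\boldsymbol\xi$ is arbitrary and $\sigma$ is uniform on an interval of length $\delta$ that keeps the state in $\mathcal X$. The shifts that lead into $\mathcal S_v$ form a set of diameter at most $2\max_j\eta_j$. On any reversible network, each agent therefore switches forever with probability at most $2(L-1)\max_j\eta_j/\delta$.

## V. Directed Networks

The energy argument requires reversibility. In general, we show instead that a sufficiently large time margin grows without bound.

Let $P=|\mathcal E|(L-1)$ be the number of pairs $(i,w)$ such that $i$ observes $w$. Set
$$
n=2^P,\qquad R=2P+1,\qquad C=\bigl\lceil(8n/\gamma)^{R+1}\bigr\rceil.\tag{4}
$$
If all agents have the same inertia, we may instead take $n=R=M+1$ in the formula for $C$. In both cases, $n\ge3$.

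### A. Growth of the Time Margin

We will trace a switch backward through its causes until a level repeats. With unequal inertia, the repetition must occur within the memory of an agent who observes it. The next lemma provides such a repetition. Its first step is the standard induction associated with Zimin words.

**Lemma 4 (Early repetition).** Let $c_0\cdots c_{2^P-1}$ be a word over $P$ letters, where each letter $c$ has a weight $h(c)>0$. There are $j<j'$ with $c_j=c_{j'}$ and
$$
\sum_{k=j}^{j'}h(c_k)\le(2P+1)\,h(c_j).
$$

*Proof.* Order the letters by weight, breaking ties arbitrarily. There are positions $p<p'$ that carry the same letter and have only smaller letters between them. Indeed, if the largest letter occurs twice, take two consecutive occurrences. Otherwise, some block of length $2^{P-1}$ avoids it, and we use induction on $P$.

Let $\rho$ be the minimum of $\sum_{k=j}^{j'-1}h(c_k)/h(c_j)$ over all $j<j'$ with $c_j=c_{j'}$. Let $\Sigma=\sum_{k=p}^{p'-1}h(c_k)$. Suppose a letter $c$ occurs $\nu\ge1$ times in $[p,p')$. The stretches between its consecutive occurrences give $(\nu-1)\rho h(c)\le\Sigma$. Also, $\rho h(c)\le\rho h(c_p)\le\Sigma$. Hence $\nu h(c)\le2\Sigma/\rho$.

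Summing over letters gives $\rho\le2P$. A minimizing pair proves the claim. ∎

**Proposition 1 (Growing margin).** A $C$-separated pair has only finitely many inversions of each width.

*Proof.* Suppose not, and let $K$ be the smallest width that occurs infinitely often. By Lemma 2, $K>C$. After some time, there are no inversions of smaller width.

We may assume that infinitely many inversions $(t,s)$ of width $K$ have $t<s$. Otherwise, make the substitution
$$
(\mathbf x,\mathbf y,\mathbf b^x,\mathbf b^y,\theta_v,a_1)\mapsto(-\mathbf y,-\mathbf x,\mathbf 1-\mathbf b^y,\mathbf 1-\mathbf b^x,-\theta_v,-a_L).
$$
It exchanges the two times of each inversion and preserves the opinion update, (2), and Lemma 1(i). It changes the tie rule. Below, however, we use only that $b_v=1$ places the opinion at or above $\theta_v$, and $b_v=0$ at or below it.

Both initial states lie in $\mathcal X$, so separation forces $\eta_i\le1/C\le1/(2n+2)$. Let $H_i\ge1$ be the least integer with $\alpha_i^{H_i}\le\gamma/(4n)$, and put $h_i=H_i+n$. Then
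$$
\alpha_i^{h_i}=\alpha_i^{H_i-1}\alpha_i^{n+1}\ge\frac{\gamma}{8n}.\tag{5}
$$

Define
$$
e_i(\tau)=y_i(\tau-K+1)-x_i(\tau),\qquad D_w(\tau)=b^y_w(\tau-K+1)-b^x_w(\tau).
$$
There is a time $t_1$ such that $D_w(\tau)\ge0$ for all $w$ and $\tau\ge t_1$. Iterate (1) from $t_1$. The initial term $\alpha_i^{s-t_1}e_i(t_1)$ tends to zero, so for all large $s$,
$$
e_i(s)\ge-\eta_i+\eta_i\sum_{\tau=t_1}^{s-1}\alpha_i^{s-1-\tau}\sum_wA_{iw}D_w(\tau)\ge-\eta_i.\tag{6}
$$
The argument below uses only times within a fixed distance of one inversion of width $K$. We choose that inversion so late that, at all these times, (6) holds and no inversion has width below $K$.

Call an inversion $(t,s)$ at level $v$ a *front* if $t<s$ and
$$
b^x_v(\tau)=0,\quad b^y_v(\tau)=1\qquad\text{for }t<\tau<s.
$$
Every inversion with $t<s$ contains a front at the same level: take a narrowest inversion $(t',s')$ with $t\le t'<s'\le s$. Since $K\ge2$, the indicator $b^x_v$ rises at the end time of each front.

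*Step 1: a front has a recent predecessor.* Let $(t,s)$ be a front of width $k\le K+n$ at a level $v$ of agent $i$. We claim that some level observed by $i$ has a front $(t',s')$ of width at most $k+1$ with
$$
1\le s-s'\le h_i.\tag{7}
$$

Consider the pair $(t-1,s-1)$ and the pairs $(\tau,\tau+k+1)$ for $t-H_i\le\tau\le t-2$. Suppose that none is an inversion at a level observed by $i$. The first pair and Lemma 1(i) give
$$
u^y_i(t-1)\ge u^x_i(s-1)\ge\theta_v+\gamma.
$$
Put $\phi(\tau)=y_i(\tau)-x_i(\tau+k+1)$. The other pairs give $\phi(\tau+1)\ge\alpha_i\phi(\tau)$ for $t-H_i\le\tau\le t-2$. By (6) and the bound on one step,
$$
\phi(t-H_i)\ge e_i(t-H_i+K-1)-2\eta_i(k-K+2)\ge-(2n+5)\eta_i.
$$
Since $x_i(s)\ge\theta_v$, we have $y_i(t-1)-\theta_v\ge\phi(t-1)$. Therefore
$$
y_i(t)-\theta_v\ge\alpha_i\phi(t-1)+\eta_i\gamma\ge\eta_i\bigl(\gamma-(2n+5)\alpha_i^{H_i}\bigr)>0,
$$
where we used $2n+5<4n$. This contradicts $b^y_v(t)=0$.

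One of the listed pairs is thus an inversion at an observed level. It contains a front $(t',s')$ of width at most $k+1$ with $t'\ge t-H_i$ and $s'\le s-1$. Finally, $s'\ge t'+K\ge s-h_i$, which proves (7).

*Step 2: an observed front cannot have repeated recently.* Let $(t,s)$ and $i$ be as in Step 1. Suppose that a level $w$ observed by $i$ has fronts $(t',s')$ and $(t'',s'')$ with $s''<s'<s$. We claim that
$$
(2K-2)\,\gamma\,\alpha_i^{s-s''}\le2n+3.\tag{8}
$$

Let $r$ be the last time before $s'$ with $b^x_w(r)=1$. Since $b^x_w=0$ on $[t',s')$, we have $s''\le r<t'$. The pair $(t',r)$ is an inversion, so $r\le t'-K\le s'-2K$.

For $r<\tau\le r+2K-2$, we thus have $b^x_w(\tau)=0$. We also have $b^y_w(\tau-K+1)=1$, because this time is within $K-1$ of $r$. Hence $D_w=1$ at these $2K-2$ times, and (6) gives
$$
e_i(s)\ge-\eta_i+\eta_i(2K-2)\gamma\,\alpha_i^{s-s''}.
$$
On the other hand, $y_i(t)\le\theta_v\le x_i(s)$ gives
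$$
e_i(s)\le2\eta_i(k-K+1)\le(2n+2)\eta_i.
$$
Together, these bounds prove (8).

*Step 3: some front does repeat recently.* An inversion of width $K$ with $t<s$ is itself a front. Call it $F_0$, and apply Step 1 repeatedly to obtain fronts $F_0,\dots,F_n$. The front $F_j$ has width at most $K+j$. Denote its level by $v_j$, its agent by $i_j$, and its end time by $s_j$. Then $i_j$ observes $v_{j+1}$, and $1\le s_j-s_{j+1}\le h_{i_j}$.

Apply Lemma 4 to the letters $c_j=(i_j,v_{j+1})$, with weights $h_{i_j}$. It gives $j<j'<n$ such that
$$
v_{j+1}=v_{j'+1},\qquad s_j-s_{j'+1}\le R\,h_{i_j}.
$$
With common inertia and $n=R=M+1$, the same conclusion holds because the $h_i$ are equal and two of $v_1,\dots,v_n$ coincide.

Now apply (8) to $F_j$, $F_{j+1}$, and $F_{j'+1}$. By (5),
$$
K\le2K-2\le\frac{2n+3}{\gamma}\Bigl(\frac{8n}{\gamma}\Bigr)^R\le C,
$$
which contradicts $K>C$. ∎

### B. Settling and Consensus

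By Lemma 1(ii), trajectories from $\mathcal S$ switch in every long enough time window. By Proposition 1, well-separated trajectories must eventually do so at different levels. This limits their number.

**Theorem 2 (Arbitrary networks).** For every network, all action rules, and all $\boldsymbol\alpha\in(0,1)^N$,
$$
\mu(\mathcal S)\le C\,N(L-1)\Bigl(1-\prod_i\alpha_i\Bigr)\le C\,N^2(L-1)\bigl(1-\min_i\alpha_i\bigr),\tag{9}
$$
where the constant $C$ of (4) is independent of $\boldsymbol\alpha$.

*Proof.* Suppose a progression contains $CM+1$ points of $\mathcal S$. Then $M+1$ of their indices are congruent modulo $C$, so the corresponding trajectories are pairwise $C$-separated.

Take $T$ from Lemma 1(ii). On any interval $[t,t+T]$, each of these trajectories has a level whose indicator takes both values. Two trajectories share such a level. That pair has an inversion of width at most $T$ inside the interval.

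As $t$ is arbitrary, some pair has infinitely many inversions of width at most $T$. This contradicts Proposition 1. Every progression therefore meets $\mathcal S$ in at most $CM$ points, and Lemma 3 applies. The last inequality follows from $1-\prod_i\alpha_i\le\sum_i\eta_i$. ∎

We now return to robust action clusters. A nonempty group is a *robust action cluster* for $a$ if it keeps $a$ from every state in which all its members hold $a$. By [1, Thm. 1], this is equivalent to the following condition: when the group holds $a$, each member's input lies in the closure of $\mathcal I_i(a)$, whatever the other agents hold. In particular, robustness does not depend on the inertia.

Call $\mathbf p\in\mathcal A^N$ a *fixed profile* if $(\mathbf W\mathbf p)_i$ lies in the closure of $\mathcal I_i(p_i)$ for every $i$. *Permanent consensus* means that all agents hold one action from some time on.

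**Corollary 1 (Consensus).** Fix the network and the action rules, and draw the initial state from $\mu$. The following are equivalent:

(a) The probability of permanent consensus tends to one as $\min_i\alpha_i\to1$.

(b) Every fixed profile is a consensus profile.

For $L=2$, they are also equivalent to:

(c) There are no disjoint robust action clusters for the two actions.

*Proof.* From outside $\mathcal S$, the profile eventually equals some $\mathbf p$, and $\mathbf x(t)\to\mathbf W\mathbf p$. Hence $\mathbf p$ is fixed, and Theorem 2 shows that (b) implies (a).

Conversely, (1) preserves every fixed profile because $\alpha_i>0$. The states with a given profile have positive measure, independent of the inertia. Thus (a) implies (b).

Let $L=2$. Disjoint robust clusters for the two actions also prevent consensus on a set of positive measure independent of the inertia. So (a) implies (c). In a fixed profile containing both actions, each agent already receives its least favorable input from outside its action class. Both classes are therefore robust, as observed in [1]. Hence (c) implies (b). ∎

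## VI. Sharpness of the Bounds

Two examples test the dependence of (9) on the inertia and on the number of agents. Both use $\mathcal A=\{-1,1\}$ and a common inertia $\alpha=1-\eta$.

### A. Two Agents

Let two agents observe each other, with thresholds $0$. This is the example of [1] and an instance of the positive two-circuits of [5]. We compute the measure of its switching set, ignoring a null set of initial states.

Equal actions persist, so suppose that the initial actions differ. Until the first switch, $1+|x_i(t)|=\alpha^t(1+|x_i(0)|)$. Agent $i$ is thus due to switch at time $k$ when
$$
|x_i(0)|\in J_k:=(\alpha^{1-k}-1,\ \alpha^{-k}-1).
$$
If the two indices differ, the first switch produces consensus. If they agree, both opinions cross zero together and land at $0<|x_i|<\eta$. Every later step reverses both signs and maps $|x_i|$ to $\eta-\alpha|x_i|\in(0,\eta)$.

Hence $\mathcal S$ consists of the squares $\pm(J_k\times(-J_k))$, restricted to $\mathcal X$. Since $J_k$ has length $\eta(1+\sup J_k)$,
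$$
\mu(\mathcal S)=\frac12\sum_k\operatorname{length}(J_k\cap[0,1])^2=\frac\eta2\int_0^1(1+s)\,ds+O(\eta^2)=\frac34\eta+O(\eta^2).
$$

The linear order in Theorems 1 and 2 is therefore optimal. The largest squares have side $(2-o(1))\eta$, so the factor $2$ in Theorem 1(i) is also optimal.

For binary reversible networks of growing size, $\eta=o(N^{-2})$ makes $\mu(\mathcal S)$ vanish, by Theorem 1. Disjoint copies of this pair show that $\eta$ of order $1/N$ does not suffice.

### B. A Directed Ring

On directed networks, no polynomial relation between $\eta$ and $N$ suffices, even at fixed resolution. Let $\lambda\approx0.755$ be the real root of $\lambda^2+\lambda^3=1$. It also satisfies $\lambda+\lambda^5=1$. Put $\vartheta=2\lambda-1$.

Take $N=40g$ agents, where $g\ge12$ is an integer. Agent $i$ observes only agent $i-1$, modulo $N$. Agents $1,\dots,20g$ are *eager*, with threshold $-\vartheta$. The others are *reluctant*, with threshold $\vartheta$. The resolution is $1-\vartheta>0.49$ for every $N$.

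**Theorem 3 (Exponential obstruction).** On this ring, there is a common inertia with $1-\alpha\le6e^{-N/160}$ for which every agent switches forever with $\mu$-probability at least $1-4\cdot2^{-N/40}$.

*Proof.* Let $m=\lfloor e^{g/4}/9\rfloor\ge2$ and $m'=5m-2$, so that $4m\le m'\le5m$. Choose $\alpha$ with $\alpha^{m-1/2}=\lambda$. Then $\alpha^{m'-1/2}=\lambda^5$. Since $1/4<-\ln\lambda<1/3$,
$$
1-\alpha\le\frac1{3(m-1/2)}\le\frac2{3(m+1)}\le6e^{-g/4}
$$
and
$$
\alpha^{gm}<e^{-g/4}\le\frac1{9m}<\frac{1-\lambda}{2m-1}\le1-\sqrt\alpha.\tag{10}
$$

Set $(d,d')=(m,m')$ for eager agents and $(d,d')=(m',m)$ for reluctant agents. In both cases, the agent's threshold equals
$$
1-2\alpha^{d-1/2}=2\alpha^{d'-1/2}-1.
$$

A *pulse* of an agent is a time interval on which its opinion is strictly above its threshold. If agent $i-1$ has a pulse $[t,t')$ of length $\ell$, then (1) gives
$$
x_i(t+k)\ge1-2\alpha^k\quad(0\le k\le\ell),\qquad x_i(t'+k)\ge2(1-\alpha^\ell)\alpha^k-1\quad(k\ge0).
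$$
We use three rules.

- (a) If $\ell\ge gm$, agent $i$ has the pulse $[t+d,t'+d')$. Indeed, $\ell\ge d$, and $1-\alpha^\ell>\sqrt\alpha$ by (10).
- (b) If $\ell\ge2m$ and $i$ is eager, it has the pulse $[t+m,t'+2m)$. Indeed, for $k<2m$, we have $(1-\alpha^\ell)\alpha^k>(1-\lambda^2)\lambda^2=\lambda^5$.
- (c) An eager agent with $x_i(0)\ge0$ has the pulse $[0,2m)$. Indeed, for $k<2m$, we have $1+x_i(k)\ge\alpha^k\ge\lambda^2>2\lambda^5$.

Suppose that $x_{20g-k}(0)\ge0$ for some $k\in[g,20g)$. Rule (c), followed by $g$ applications of (b), gives agent $21g-k$ the pulse $[gm,2m(g+1))$. After $k-g$ applications of (a), agent $20g$ has a pulse containing $[km,(k-g)m')$.

With probability at least $1-2\cdot2^{-g}$, such an index $k$ exists in both $[6g,7g)$ and $[19g,20g)$. Agent $20g$ then has the pulses $[7gm,5gm')$ and $[20gm,18gm')$. Since $m'\ge4m$, their union is a single pulse. Its length satisfies
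$$
18gm'-7gm\ge20g(m'-m)+gm.
$$

Under rule (a), each reluctant agent shortens this pulse by $m'-m$, so its length stays at least $gm$. Each eager agent then lengthens it by the same amount. The pulse returns to agent $20g$ at a later time with its original length, and hence circulates forever. Every agent therefore takes action $1$ infinitely often.

Negating the opinions and rotating the ring by $20g$ positions preserves the system, apart from the tie rule. The argument did not use that rule. Hence, with probability at least $1-2\cdot2^{-g}$, every agent also takes action $-1$ infinitely often. A union bound completes the proof. ∎

On this ring, any constant that replaces $C$ in (9) must be at least $e^{N/160}/(7N^2)$. For common inertia, our constant is $e^{O(N\log N)}$, so its exponent is optimal up to a logarithmic factor.

The direction of the links is decisive here. Keep the same thresholds and inertia, but let each agent observe both ring neighbors equally. Theorem 1 then gives $\mu(\mathcal S)\le6N^2e^{-N/160}$. As $N$ grows, the probability of persistent switching tends to one on the directed ring and to zero on the undirected ring.

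## VII. Conclusion

For a fixed network and fixed action rules, persistent switching occupies a fraction $O(1-\min_i\alpha_i)$ of the state space. The constant is polynomial in $N$ and $L$ under reversibility, whereas it can be exponential in $N$ on a directed ring. With two actions, opposing robust action clusters are the only obstacle to consensus that retains positive probability as the inertia tends to one. Open questions include the exact scale between $N^{-2}$ and $N^{-1}$ for reversible networks, the best constant under unequal inertia, and the time needed to settle.
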